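\documentclass[prl,aps,amsmath,amssymb,reprint]{revtex4-1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\begin{document}

\title{Desynchronization beyond the Laplacian spectrum in adaptive phase oscillator networks with discontinuous plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The master stability function of an adaptive network depends on the slope of the plasticity rule at zero phase difference. The standard rule of spike timing-dependent plasticity has a jump at this point. We ask what the jump does to a stability island. We consider identical phase oscillators on connected, undirected, regular networks, in the regime where the jump attracts the phases and the mean weight repels them. We prove that the spectral threshold remains exact for complete and bipartite networks, but that synchrony survives strictly beyond it whenever the largest Laplacian eigenvalue is not an integer. No master stability function exists in this regime: we give two networks of 32 nodes with the same spectrum and opposite stability. For one fixed degree and an open interval of coupling strengths, deciding local stability is NP-hard. The results extend to steep smooth rules if stability is understood up to phase deviations of the order of the smoothing width.
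\end{abstract}

\maketitle

How the wiring of a network determines its ability to synchronize is a central question of nonlinear dynamics, with applications from lasers and power grids to neuronal circuits~\cite{PIK01,ARE08}. For identical units, the master stability function answers the local version of this question~\cite{PEC98}. One computes a region of the complex plane from the dynamics alone, and checks whether the Laplacian eigenvalues lie in it. The method has been carried over to cluster states~\cite{PEC14}, and also to units with resets or piecewise linear dynamics~\cite{LAD13,COO16}.

It applies as well when the coupling weights evolve with the state of the nodes~\cite{SOR10,BER21}. Berner, Vock, Sch\"oll, and Yanchuk~\cite{BER21} derived the master stability function for weights driven by a smooth function $h$ of the difference between two nodes. They found that adaptation can confine stability to an island, so that stronger coupling destroys synchrony. Later work has treated diluted networks~\cite{VOC21}, link-dependent rules~\cite{BER21a}, and frequency-domain stability conditions~\cite{KAS24}. All these results rest on linearization, and in Ref.~\cite{BER21} the rule enters only through its value and slope at zero.

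The main motivation for such rules is spike timing-dependent plasticity. There, a synapse switches sharply from potentiation to depression when the order of two spikes is reversed~\cite{BI98}, and the usual models describe the switch by a jump~\cite{SON00,MAI07}. In the synchronous state, every link sits exactly on this jump. An extension of the master stability approach to non-continuous models with such plasticity was suggested in Ref.~\cite{BER21}. For phase oscillators on undirected networks it looks immediate, since the threshold at the far end of the island does not depend on the slope at all. Is this still the threshold when the slope is infinite?

In this Letter, we show that in general it is not, and that no other function of the spectrum can replace it. We treat undirected regular networks in the parameter regime that produces an island. Near synchrony, the phases move like gravitating sheets with weak damping. From this motion we obtain a stability criterion, an arithmetic condition under which synchrony outlasts the island, a cospectral pair with opposite stability, and a proof that the stability problem is NP-hard.

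Related effects are known in other settings. Sign coupling between nodes leads to sufficient conditions for synchronization that involve the sparsest cut~\cite{COR21}. Cospectral Kuramoto networks can differ in their global dynamics~\cite{SOK19}. Stability is NP-hard for piecewise linear systems with freely chosen matrices~\cite{BLO99}. Here, in contrast, the question is local, the oscillators and the rule are fixed, and only the graph varies.

We consider the phase oscillator model from the class of Ref.~\cite{BER21},
\begin{align}
\dot\phi_i&=\omega-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(\phi_i-\phi_j),\label{eq:phi}\\
\dot\kappa_{ij}&=-\epsilon\big(\kappa_{ij}+h(\phi_i-\phi_j)\big),\label{eq:kappa}
\end{align}
with $\sigma,\epsilon>0$ and one weight for each ordered pair with $a_{ij}=1$. Throughout, a network is a connected, undirected, simple graph with $N\ge2$ nodes, adjacency matrix $A=(a_{ij})$, and constant degree $r$. The weights $\kappa_{ij}$ and $\kappa_{ji}$ may differ. The Laplacian $L=r\mathbb I-A$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N$. The function $g$ is smooth, and near zero
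\begin{equation}
h(\theta)=h_c(\theta)+J\sgn\theta
\end{equation}
with $h_c$ smooth and $h_0=h_c(0)$. We always assume
\begin{equation}
k=-\epsilon\sigma Jg(0)>0,\qquad \ell=\frac{\epsilon}{\sigma h_0g'(0)}>0.\label{eq:regime}
\end{equation}
The first inequality says that the jump pulls the phases together. The second says that the mean weight $-h_0$ pushes them apart. Both hold for $g(\theta)=\sin(\theta+\alpha)$ with $-\pi/2<\alpha<0$ and a causal rule dominated by depression, $0<h_0<J$. Note that $\ell$ decreases as the coupling $\sigma$ grows.

Where two phases coincide, we allow $\sgn(\phi_i-\phi_j)$ to be any measurable function of time $s_{ij}=-s_{ji}\in[-1,1]$. This includes all Filippov solutions~\cite{FIL88}. We also treat the smooth rules $h_w$ in which $\sgn\theta$ is replaced by $S(\theta/w)$. Here $S$ is a fixed smooth, odd, nondecreasing function with $S'(0)>0$ and $S=1$ on $[1,\infty)$. The width $w=0$ stands for the jump.

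The synchronous state has equal phases and $\kappa_{ij}=-h_0$. For $w>0$, its master stability function~\cite{BER21} is the largest real part of the roots of
\begin{equation}
\lambda^2+\epsilon(1-\mu/\ell)\lambda-\epsilon\sigma\mu\,(h_wg)'(0)=0.
\end{equation}
For small $w$ and $\mu>0$, the last term is positive. Hence the island meets the real axis in the interval $0<\mu<\ell$, and linear stability is lost at $\ell=\mu_N$, however small $w$ is.

To include $w=0$, let $x$ be the vector of phases minus their mean, and let $v=\dot x$. We measure the lack of synchrony by
\begin{equation}
E=\tfrac12|v|^2+kV(x),\qquad V(x)=\sum_{i<j}a_{ij}|x_i-x_j|.
\end{equation}
We call synchrony \emph{stable} if there are $C,\nu,\eta>0$ such that, for all $0\le w\le\eta$, every solution starting within distance $\eta$ of the synchronous state satisfies
\begin{equation}
E(t)\le C\big(e^{-\nu t}E(0)+w\big),\qquad t\ge0.\label{eq:stable}
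\end{equation}
We call it \emph{unstable} if there are $C,\eta>0$ such that, for all small $\vartheta>0$ and all $0\le w\le\vartheta/C$, some solution starting within distance $\vartheta$ reaches $E=\eta$. For the jump, these notions give exponential stability and Lyapunov instability of phase and frequency synchrony. The individual weights need not return to $-h_0$.

Differentiating Eq.~\eqref{eq:phi} gives
\begin{equation}
\ddot x=-kz-\epsilon(\mathbb I-L/\ell)\dot x+\dots,\qquad z_i=\sum_ja_{ij}s_{ij},\label{eq:second}
\end{equation}
where the omitted terms do no work at leading order. Synchrony is thus a second-order sliding mode~\cite{LEV93}. The force $z$ does not shrink with the amplitude, so small oscillations are fast compared with the damping. After rescaling, they follow the conservative system
\begin{equation}
\ddot X_i=-\sum_ja_{ij}\sgn(X_i-X_j),\qquad\sum_iX_i=0.\label{eq:free}
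\end{equation}
On the complete graph, this is the sheet model of one-dimensional gravity~\cite{RYB71}. We call its solutions with energy $\frac12|\dot X|^2+V(X)=1$ \emph{free motions}, with the same convention for $\sgn$ as above. The largest rate at which a free motion can draw energy from the damping term is set by
\begin{equation}
\mu_*=\limsup_{T\to\infty}\,\sup_X\frac{\int_0^T\dot X\cdot L\dot X\,dt}{\int_0^T|\dot X|^2\,dt},\label{eq:mustar}
\end{equation}
where $X$ runs over the free motions on $[0,T]$. This number depends only on the graph, and $\mu_2\le\mu_*\le\mu_N$. The following four results hold under assumption~\eqref{eq:regime}. They are proved in the Supplemental Material.

\textbf{Result 1.} \textit{Synchrony is stable if $\mu_*<\ell$. It is unstable if $\mu_2>\ell$, or if $L$ has an eigenvector that takes only two values and whose eigenvalue exceeds $\ell$.}

Thus every network synchronizes at weak coupling and desynchronizes at strong coupling, as for smooth rules. If $\mu_N$ has a two-valued eigenvector, the transition occurs exactly at $\ell=\mu_N$. This covers all complete and all bipartite networks.

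In a linear system, an unstable mode keeps the energy that it gains. The sign force passes this energy on to other modes, which may be damped. The transfer can be avoided only if the force itself stays in the unstable eigenspace. At almost every time, however, the force is a vector of rational numbers. This leads to an arithmetic condition.

\textbf{Result 2.} \textit{If $\mu_N$ is not an integer, then $\mu_*<\mu_N$. Hence synchrony is stable for all $\ell$ in the nonempty interval $(\mu_*,\mu_N)$, although $\mu_N$ has left the island.}

The odd rings with $N\ge5$ are examples, since $\mu_N=2+2\cos(\pi/N)$. So are, with probability tending to one, large random regular graphs of fixed degree $r\ge3$ when $r-1$ is not a square. For them, $\mu_N$ tends to the irrational number $r+2\sqrt{r-1}$~\cite{MCK81,FRI08}.

Result~2 also concerns the smooth models of Ref.~\cite{BER21}. For $\mu_*<\ell<\mu_N$ and small $w>0$, the synchronous state is linearly unstable. By Eq.~\eqref{eq:stable}, the instability saturates at phase differences $O(w)$, and all mean frequencies stay equal. Desynchronization requires a further increase of $\sigma$, which does not vanish as $w\to0$.

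One might hope to repair the spectral criterion, for instance by treating integer eigenvalues separately. This is impossible.

\textbf{Result 3.} \textit{There are two networks with $N=32$, $r=12$, and the same Laplacian spectrum, with $\mu_N=18$, and a number $\ell_0<18$ with the following property. For all $\ell_0<\ell<18$, synchrony is unstable on the first network and stable on the second.}

Hence no master stability function exists for the jump, even one that may use $N$, $r$, and all eigenvalues jointly. Unless $\mathrm P=\mathrm{NP}$, there is no efficient exact criterion of any other kind either.

\textbf{Result 4.} \textit{There are a degree $r$ and a nonempty open interval $I$ with the following property. For every fixed model~\eqref{eq:phi}--\eqref{eq:regime} with $\ell\in I$, it is NP-hard to distinguish the networks of degree $r$ on which synchrony is unstable from those on which it is stable.}

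For given $g$, $h$, and $\epsilon$, the condition $\ell\in I$ is an open interval of coupling strengths, independent of $N$. The difficulty therefore does not come from tuning $\sigma$ ever closer to a threshold. The proof encodes a Boolean formula in a graph. A satisfying assignment splits the nodes into two clusters that oscillate against each other with growing amplitude. If every assignment violates a fixed fraction of the clauses, then every small oscillation decays. All networks in this construction have the same $\mu_N$.

In summary, we have followed a stability island to the limit of a discontinuous plasticity rule. For phase oscillators on undirected regular networks, the desynchronization transition persists, but the Laplacian spectrum no longer determines where it occurs. An extension of the master stability approach to such rules must restrict the networks or settle for bounds such as those of Result~1.

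Several questions remain. We have shown that $\mu_*<\ell$ is sufficient for stability, but not that $\mu_*$ is the exact threshold on every graph. Our gaps $\mu_N-\mu_*$ may be small, and the degree in Result~4 is a large constant. The instability statements exhibit escaping solutions and do not describe typical initial conditions. Finally, on directed networks the sign force has no potential, and a different method is needed.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material on:\\ Desynchronization beyond the Laplacian spectrum in adaptive phase oscillator networks with discontinuous plasticity}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{1}

\section{Derivation of the energy balance near the synchronous state}\label{sec:energy}

Here we make Eq.~\eqref{eq:second} precise. For $w>0$, put $s_{ij}=S((x_i-x_j)/w)$. Orient each edge $e=(i,j)$ arbitrarily, and write $s_e=s_{ij}$ and $\nabla_e\psi=\psi_i-\psi_j$. Since $s$ is antisymmetric,
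\begin{equation}
z\cdot\psi=\sum_es_e\nabla_e\psi\quad\text{for all }\psi\in\mathbb R^N,\qquad |z_i|\le r.
\end{equation}
The graph is connected, so $V$ is a norm on $\one^\perp$. In Secs.~\ref{sec:energy} and~\ref{sec:stab}, constants may depend on the network and the model, but not on $w$.

Write $\kappa_{ij}=-h_0+p_{ij}+q_{ij}$ with $p$ symmetric and $q$ antisymmetric. Equation~\eqref{eq:kappa} gives
\begin{equation}
\dot p_{ij}=-\epsilon p_{ij}+O(|x|),\qquad \dot q_{ij}=-\epsilon(q_{ij}+Js_{ij})+O(|x|).\label{eq:pq}
\end{equation}
The bound $|q_{ij}|\le|J|+1$ is therefore preserved while $x$ is small, and we assume it from now on. We do not assume that $q$ stays small.

Let $\Phi_w(\theta)=\int_0^\theta S(u/w)\,du$ and $\Phi_0(\theta)=|\theta|$, and define
\[
E_w=\tfrac12|v|^2+k\sum_e\big(\Phi_w(\nabla_ex)+w\big).
\]
Since $|\theta|-w\le\Phi_w(\theta)\le|\theta|$, we have $E\le E_w\le E+O(w)$. In particular, $|x|=O(E_w)$ and $|v|=O(\sqrt{E_w})$. By Eq.~\eqref{eq:pq},
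\begin{equation}
|p(t)|\le|p(0)|+C\sup_{[0,t]}E_w.\label{eq:p}
\end{equation}

\textit{While $E_w$ and $p$ are small, we have for almost every $t$}
\begin{equation}
\dot v=-kz+O(\sqrt{E_w}),\qquad
\dot E_w=\frac\epsilon\ell\,v\cdot(L-\ell)v+O\big(E_w(\sqrt{E_w}+|p|)\big).\label{eq:balance}
\end{equation}

To derive this, put $\theta_{ij}=x_i-x_j$. The right-hand side of Eq.~\eqref{eq:phi} is Lipschitz in time, and its derivative is
\[
\ddot\phi_i=-\epsilon(\dot\phi_i-\omega)+\epsilon\sigma\sum_ja_{ij}\big(h_c(\theta_{ij})+Js_{ij}\big)g(\theta_{ij})-\sigma\sum_ja_{ij}\kappa_{ij}g'(\theta_{ij})(v_i-v_j).
\]
The degree is constant. Hence, up to a term independent of $i$, this equals
\[
-kz_i-\epsilon v_i+\frac\epsilon\ell(Lv)_i-\sigma g'(0)\sum_ja_{ij}q_{ij}(v_i-v_j)+O(|x|+|p||v|).
\]
The vector $\dot v$ is the projection of this expression onto $\one^\perp$, which gives the first formula.

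Next, $\frac d{dt}\sum_e\Phi_w(\nabla_ex)=z\cdot v$ almost everywhere. For $w=0$, this uses that $\nabla_ev=0$ almost everywhere on the set where $\nabla_ex=0$. It remains to estimate the work done by the term containing $q$. By antisymmetry,
\[
\sum_{i,j}a_{ij}q_{ij}v_i(v_i-v_j)=\sum_iv_i^2\sum_ja_{ij}q_{ij}.
\]
Subtracting the mean in Eq.~\eqref{eq:phi} gives $v_i=-\sigma g(0)\sum_ja_{ij}q_{ij}+O(|x|+|p|)$, and $g(0)\neq0$. The work is thus $O(|v|^2(|v|+|x|+|p|))$. This proves Eq.~\eqref{eq:balance}.

\section{Stability and instability of the synchronous state}\label{sec:stab}

In this section we prove Result~1. We begin with two properties of Eq.~\eqref{eq:free}.

First, its energy is conserved by the calculation above, and $z\cdot X=V(X)$. A free motion is therefore bounded and obeys $\frac d{dt}(X\cdot\dot X)=\frac32|\dot X|^2-1$. Uniformly over free motions,
\begin{equation}
\int_0^T|\dot X|^2dt=\tfrac23T+O(1).\label{eq:virial}
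\end{equation}

Second, consider a sequence of curves in $\one^\perp$ whose initial energies tend to one and which satisfy $\ddot X=-z+o(1)$ uniformly. Suppose that $|s_e|\le1$, and that $s_e=\sgn\nabla_eX$ whenever $|\nabla_eX|$ exceeds a threshold tending to zero. Then a subsequence converges in $C^1$ on bounded intervals to a free motion. Indeed, the accelerations are bounded, so the Arzel\`a--Ascoli theorem applies. The $s_e$ have weak-$*$ limits with values in $[-1,1]$, and these equal $\sgn\nabla_eX$ wherever the limit curve has $\nabla_eX\ne0$. We refer to this property as compactness. Applied to the smoothed versions of Eq.~\eqref{eq:free}, it also shows that free motions exist.

Now let $\mu_*<\ell$. By Eqs.~\eqref{eq:mustar} and~\eqref{eq:virial}, we can fix $T,\nu>0$ such that every free motion satisfies
\begin{equation}
\frac{\epsilon}{\ell T}\int_0^T\dot X\cdot(L-\ell)\dot X\,dt\le-2\nu.\label{eq:loss}
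\end{equation}

\textit{There is $\rho>0$ with the following property. If $E_0=E_w(t_0)\in(0,\rho]$, $|p(t_0)|\le\rho$, and $w\le\rho E_0$, then}
\begin{equation}
E_w(t_0+\tau)\le e^{-\nu\tau}E_0,\qquad\tau=T\sqrt{E_0}/k.\label{eq:step}
\end{equation}

Suppose that this fails along a sequence with $\rho\to0$. By Eq.~\eqref{eq:balance}, $|\dot E_w|\le CE_w$. Hence $E_w/E_0\to1$ and $p\to0$ uniformly on $[t_0,t_0+\tau]$. The curves
\[
X(t)=\frac k{E_0}\,x\big(t_0+t\sqrt{E_0}/k\big),\qquad0\le t\le T,
\]
have $\dot X=v/\sqrt{E_0}$ and $\ddot X=-z+O(\sqrt{E_0})$. Their energies tend to one, and their smoothing widths $kw/E_0$ tend to zero. By compactness, a subsequence converges to a free motion. By Eq.~\eqref{eq:balance}, $\tau^{-1}\ln(E_w(t_0+\tau)/E_0)$ then converges to the left-hand side of Eq.~\eqref{eq:loss}. This is a contradiction.

We iterate Eq.~\eqref{eq:step}. If $E_w(0)=0$, then $E_w$ stays zero. Otherwise, divide time into consecutive steps of length $T\sqrt{E_w}/k$, with $E_w$ taken at the start of the step. The steps cannot accumulate, because $\dot E_w\ge-CE_w$. After decreasing $\rho$, we may assume that $e^{\nu\tau}\le2$ and that $E_w$ changes by at most a factor two within a step. A step that starts with $E_w\ge w/\rho$ satisfies Eq.~\eqref{eq:step}. Any other step ends with $E_w\le2w/\rho$. By induction,
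\[
E_w(t)\le4\max\{e^{-\nu t}E_w(0),\,w/\rho\}
\]
as long as $E_w\le\rho$ and $|p|\le\rho$. If $w$ and the initial deviation are small, this estimate and Eq.~\eqref{eq:p} show that both bounds hold forever. This proves Eq.~\eqref{eq:stable}.

For the instability, consider solutions for which $x(t)$ stays in a subspace $U\subset\one^\perp$ on which $\psi\cdot L\psi\ge\mu|\psi|^2$ with $\mu>\ell$. The limiting free motions also lie in $U$. By Eq.~\eqref{eq:virial}, the left-hand side of Eq.~\eqref{eq:loss} is then at least $2\nu$ for suitable $T,\nu>0$. The same argument gives $E_w(t_0+\tau)\ge e^{\nu\tau}E_0$ under the hypotheses of Eq.~\eqref{eq:step}.

Start at $\phi=\vartheta u$ and $\kappa_{ij}=-h_0$, with a unit vector $u\in U$. Then $E_w(0)\ge k\vartheta V(u)$, so $w\le\rho E_w(0)$ if $w\le\vartheta/C$ with $C$ large. By Eq.~\eqref{eq:p}, the growth continues until $E_w$ reaches a level independent of $\vartheta$ and $w$. Since $E\ge E_w-O(w)$, synchrony is unstable.

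If $\mu_2>\ell$, we take $U=\one^\perp$. If $u$ is a two-valued eigenvector with eigenvalue $\mu>\ell$, we take $U=\mathbb Ru$, and must check that solutions with $x(t)\in U$ exist. Call the two level sets of $u$ clusters. The equation $Lu=\mu u$ shows that all nodes of one cluster have equally many neighbors in the other cluster. By regularity, they also have equally many in their own. As for any balanced partition~\cite{GOL05}, the equations then close for phases and weights that depend only on the clusters involved, with $s_{ij}=0$ inside a cluster. For $w=0$ and $E>0$, the two clusters cross with nonzero relative velocity, so these solutions are piecewise smooth and continue through each crossing. This completes the proof of Result~1.

\section{Synchrony outside the stability island}\label{sec:arith}

Here we prove Result~2, together with a second test that is needed in Sec.~\ref{sec:pair}.

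\textit{Suppose that $\mu_*=\mu_N$. Then $\mu_N$ is an integer. If, in addition, $\mu_N$ is simple with eigenvector $u$, then}
\begin{equation}
\|u\|_\infty V(u)\le r|u|^2.\label{eq:test}
\end{equation}

The quantity $\dot X\cdot(\mu_N-L)\dot X$ is nonnegative. By assumption, there are free motions on intervals of length $T\to\infty$ along which its time average tends to zero. We can choose subintervals, with lengths tending slowly to infinity, on which its integral tends to zero. Centering these subintervals at $t=0$ and using compactness, we obtain a free motion on $\mathbb R$ with $\dot X(t)\in\ker(L-\mu_N)$ for all $t$. Therefore
\begin{equation}
Lz(t)=\mu_Nz(t)\qquad\text{for almost every }t.\label{eq:zeig}
\end{equation}

Each difference $X_i-X_j$ has a Lipschitz derivative. Its first and second derivatives vanish almost everywhere on its zero set. For almost every $t$, the vector $z=-\ddot X$ is thus constant on each level set $P$ of the vector $X(t)$. In the sum of $z$ over $P$, the edges inside $P$ cancel:
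\[
\sum_{i\in P}z_i=\sum_{i\in P,\ j\notin P}a_{ij}\sgn(X_i-X_j)\in\mathbb Z.
\]
Hence $z(t)$ has rational entries. It is nonzero on a set of times of positive measure, because $z\cdot X=V(X)$. By Eq.~\eqref{eq:zeig}, $\mu_N$ is rational. A rational eigenvalue of an integer matrix is an integer. This proves Result~2.

If $\mu_N$ is simple, then $X(t)=X_0+y(t)u$ with a constant vector $X_0\perp u$, and $z=-\ddot yu$. From $|z_i|\le r$ we get $|\ddot y|\le r/\|u\|_\infty$. Thus, almost everywhere,
\begin{equation}
V(X)=z\cdot X=-\ddot y\,y\,|u|^2\le\frac{r|u|^2}{\|u\|_\infty}\,|y|.\label{eq:line}
\end{equation}
By continuity, the inequality between the outer terms holds for all $t$. If $y$ had no zero, then $\ddot yy<0$ almost everywhere, and $|y|$ would be bounded and strictly concave on $\mathbb R$. This is impossible. At a zero of $y$, Eq.~\eqref{eq:line} gives $X_0=0$. At a time with $y\ne0$, it then gives Eq.~\eqref{eq:test}.

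\section{Two cospectral networks with opposite stability}\label{sec:pair}

We now prove Result~3. The first network has the nodes $(\tau,i,m)$ with $\tau=\pm1$ and $i,m\in\{0,1,2,3\}$. Two nodes $(\tau,i,m)$ and $(\tau',i',m')$ are adjacent if $m\neq m'$ and one of the following holds: $\tau=\tau'$ and $i=i'$, or $\tau\ne\tau'$ and $i\ne i'$. With $K_n$ the adjacency matrix of the complete graph,
\[
A_1=(\mathbb I_8+K_2\otimes K_4)\otimes K_4.
\]
The first factor has the simple eigenvalues $4$ and $-2$ and the triple eigenvalues $2$ and $0$. The second has the simple eigenvalue $3$ and the triple eigenvalue $-1$. The extreme eigenvalues $12$ and $-6$ of $A_1$ are therefore simple. The network is connected, $r=12$, and $\mu_N=18$ has the eigenvector $u=\tau$. By Result~1, synchrony is unstable for all $\ell<18$.

The second network is obtained by Godsil--McKay switching~\cite{GOD82} on the set
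\[
Z=\{(-1,0,0),\ (1,1,0),\ (1,2,0),\ (1,3,0)\}.
\]
Nodes with $m=0$, including those of $Z$, have no neighbors in $Z$. For $m\ne0$, the node $(1,0,m)$ has none, the node $(-1,0,m)$ has four, and the nodes $(\pm1,i,m)$ with $i\neq0$ have two. We reconnect each node with two neighbors in $Z$ to the other two nodes of $Z$.

Let $Q$ equal $\frac12\one\one^T-\mathbb I_4$ on $Z$ and the identity elsewhere. This matrix is symmetric and orthogonal, $Q\one=\one$, and the new adjacency matrix is $A_2=QA_1Q$. The second network thus has degree $12$ and the same spectrum as the first. In particular, it is connected.

Its eigenvector for the simple eigenvalue $\mu_N=18$ is $u'=Qu$. This vector has the entries $2,0,0,0$ on $Z$ and equals $\tau$ elsewhere, so $\|u'\|_\infty=2$ and $|u'|^2=32$. Every edge has $|\nabla_eu'|\le3$, and the edge from $(1,0,1)$ to $(-1,1,2)$ has $|\nabla_eu'|=2$. Hence
\[
3V(u')>\sum_e|\nabla_eu'|^2=18\cdot32,\qquad\text{so}\qquad\|u'\|_\infty V(u')>384=r|u'|^2.
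\]
This violates Eq.~\eqref{eq:test}, and the second network has $\mu_*<18$. Result~3 follows with $\ell_0=\mu_*$.

\section{Computational hardness of the stability problem}

In this section we prove Result~4. All constants are now independent of the problem instance. We use two published results.

(i) There is $\gamma_0>0$ for which the following problem is NP-hard~\cite{FEI98}. The input is a formula in conjunctive normal form, with three distinct variables in each clause and five occurrences of each variable. One has to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\gamma_0$ of the clauses. We call the latter formulas \emph{frustrated}.

(ii) There are $d$ and $\gamma_1>0$ such that, for every $n$, one can construct in polynomial time a $d$-regular multigraph on $n$ vertices in which at least $\gamma_1\min(|P|,n-|P|)$ edges leave every vertex set $P$; see Ref.~\cite{DIN07}. We call it an expander. Loops are allowed, and its adjacency matrix is symmetric with row sums $d$.

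\textit{Linear equations.} Represent true and false by $+1$ and $-1$. For each clause $c$ with literals $l_1,l_2,l_3$, introduce three new variables $t_c,f_c,f'_c$ and the equation
\[
l_1+l_2+l_3-t_c+f_c+f'_c=0.
\]
For $t_c=1$, it has a solution $f_c,f_c'\in\{\pm1\}$ exactly when the clause is satisfied. Following the use of expanders in Ref.~\cite{PAP91}, add an equation $t_c-t_{c'}=0$ for each non-loop edge of an expander on the clauses. Write the whole system as $By=0$, with $n$ variables. The entries of $B$ are $0,\pm1$, and each row and column has a bounded number of nonzero entries.

A satisfiable formula gives a solution $y\in\{\pm1\}^n$. For a frustrated formula with $n_c$ clauses, take any $y\in\{\pm1\}^n$. After changing its overall sign, the number $j$ of clauses with $t_c=-1$ is at most $n_c/2$. Then at least $\max(\gamma_1j,\gamma_0n_c-j)$ equations fail. Since $n=18n_c/5$, at least $\gamma n$ equations fail, for a constant $0<\gamma\le1$.

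\textit{The network.} We use $2n$ sites, arranged in two layers of $n$, and write site vectors as $\by=(y,y')$. Define a symmetric matrix $M$ with even integer entries by
\[
\by\cdot M\by=2|By|^2+2|y-y'|^2.
\]
Let $R$ be an even constant that bounds its absolute row sums. Write $M=M^+-M^-$ with symmetric nonnegative integer matrices such that all row sums of $M^++M^-$ equal $R$. For this, take the entrywise positive and negative parts, and add the same diagonal matrix to both. Let $H$ be the adjacency matrix of the expander on $n$ vertices, and put $\mathcal H=H\oplus d\,\mathbb I_n$. An integer $W\ge1$ and an even integer $b$ are fixed below. Set
\[
D=2dW+R,\qquad r=b+D,\qquad\bar\mu=r+b,\qquad\text{with }b>2D.
\]

Each site $\alpha$ carries two cells $(\alpha,\pm1)$ of $r$ nodes each. A node of the cell $(\alpha,\tau)$ is given
\begin{align*}
W\mathcal H_{\alpha\beta}+M^+_{\alpha\beta}&\quad\text{neighbors in }(\beta,\tau),\\
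b\,\delta_{\alpha\beta}+W\mathcal H_{\alpha\beta}+M^-_{\alpha\beta}&\quad\text{neighbors in }(\beta,-\tau).
\end{align*}
We realize these numbers by disjoint perfect matchings between or inside cells. This is possible because $r$ is even, all the numbers are at most $r$, and those inside a cell are smaller than $r$. According to the summand they come from, we speak of $b$-edges, $W$-edges, and $M$-edges.

The graph is simple, has degree $r$, and is built in polynomial time. It is also connected. The two cells of a site form a connected graph because $b>r/2$, the matrix $H$ connects the first layer, and $M$ attaches the second layer.

Let $\tilde\by$ be the vector equal to $\tau\by_\alpha$ on the cell $(\alpha,\tau)$, so that $|\tilde\by|^2=2r|\by|^2$. These vectors form an invariant subspace $\mathcal O$ of $L$, on which $L$ acts as $\bar\mu-M$. To bound $L$ on $\mathcal O^\perp$, let $A_0$ be the adjacency matrix that joins the two cells of each site completely and has no other edges. It is positive semidefinite on $\mathcal O^\perp$, and the absolute row sums of $A-A_0$ are at most $2D$. Hence
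\begin{equation}
L\le r+2D\le\bar\mu-1\qquad\text{on }\mathcal O^\perp.\label{eq:gap}
\end{equation}
The matrix $B$ has a kernel vector with $f_c=-f_c'$ for one clause and all other entries zero. Thus $\mu_N=\bar\mu$ for every formula.

If the formula is satisfiable, take $y\in\{\pm1\}^n$ with $By=0$, and put $\by=(y,y)$. Then $\tilde\by$ is a two-valued eigenvector for $\bar\mu$. By Result~1, synchrony is unstable for all $\ell<\bar\mu$. It remains to prove the following statement.

\textit{The constants $W$, $b$, and $\delta_0>0$ can be chosen such that $\mu_*\le\bar\mu-\delta_0^2$ for every frustrated formula.}

\textit{Time averages.} Put $\delta=\sqrt{\bar\mu-\mu_*}$. We may assume $\delta\le1/2$. Take free motions that realize the upper limit in Eq.~\eqref{eq:mustar}. For a bounded quantity $G$, define
\[
\langle G\rangle=\lim\frac{2r\int_0^TG\,dt}{\int_0^T|\dot X|^2dt},
\]
along a subsequence on which the finitely many limits used below exist. By Eq.~\eqref{eq:virial}, boundary terms disappear in this limit. Integration by parts therefore gives, for any Lipschitz map $\Psi$,
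\begin{equation}
\langle z\cdot\Psi(X)\rangle=\big\langle\dot X\cdot\tfrac d{dt}\Psi(X)\big\rangle.\label{eq:parts}
\end{equation}

Decompose $X=\tilde\by+X^\perp$ with $X^\perp\in\mathcal O^\perp$, where $\by=(y,y')$ now depends on time. We have $\langle|\dot X|^2\rangle=2r$ and $\langle\dot X\cdot(\bar\mu-L)\dot X\rangle=2r\delta^2$. With Eq.~\eqref{eq:gap}, these identities give
\begin{equation}
\Big\langle|\dot y|^2+|\dot y'|^2+\frac{|\dot X^\perp|^2}{2r}\Big\rangle=1,\qquad
\Big\langle2|B\dot y|^2+2|\dot y-\dot y'|^2+\frac{|\dot X^\perp|^2}{2r}\Big\rangle\le\delta^2.\label{eq:small}
\end{equation}

The signs $s_e$ belong to $X$ and need not agree with those of $\tilde\by$. We measure the mismatch by a sum of nonnegative terms,
\[
\Delta=\frac1{2r}\sum_e\big(|\nabla_e\tilde\by|-s_e\nabla_e\tilde\by\big).
\]
Replacing $X$ by its cell means does not increase $V$, by the triangle inequality on each matching. On vectors that are constant on cells, $V$ is convex, even, and invariant under $\tau\to-\tau$. Hence $V(\tilde\by)\le V(X)=z\cdot X$, and so $2r\Delta\le z\cdot X^\perp$. Equations~\eqref{eq:parts} and~\eqref{eq:small} yield
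\begin{equation}
\langle\Delta\rangle\le\delta^2.
\end{equation}

For a site vector $\bpsi$, put $F(\bpsi)=z\cdot\tilde\bpsi/(2r)=(2r)^{-1}\sum_es_e\nabla_e\tilde\bpsi$. A class of edges of degree $j$ contributes at most $j\|\bpsi\|_1$ to $|F(\bpsi)|$. If $\bpsi$ is a Lipschitz function of $\by$, then Eq.~\eqref{eq:parts} reads $\langle F(\bpsi)\rangle=\langle\dot\by\cdot\dot\bpsi\rangle$. We apply this identity three times, with $Y=\langle\|y\|_1\rangle$.

\textit{The amplitude is not small.} The choice $\bpsi=(y,0)$ gives $\langle|\dot y|^2\rangle\le rY$. Since $|\dot y'|^2\le2|\dot y|^2+2|\dot y-\dot y'|^2$, Eq.~\eqref{eq:small} gives $1\le3rY+\delta^2$. Hence
\begin{equation}
Y\ge\frac1{4r}.\label{eq:Y}
\end{equation}

\textit{The moduli $|y_i|$ are nearly equal.} Choose $\bpsi=(y,-y)$. By Eq.~\eqref{eq:small} and the Cauchy--Schwarz inequality, $\langle F(\bpsi)\rangle=\langle(\dot y-\dot y')\cdot\dot y\rangle\le\delta$.

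The $b$-edges and $W$-edges stay within a layer. Using $|y_i-y_j|+|y_i+y_j|=2\max(|y_i|,|y_j|)$, the sum of $|\nabla_e\tilde\bpsi|/(2r)$ over those of the first layer is
\[
b\|y\|_1+W\sum_{i,j}H_{ij}\max(|y_i|,|y_j|)=(b+dW)\|y\|_1+W\mathcal D(y),\qquad
\mathcal D(y)=\sum_{i<j}H_{ij}\big||y_i|-|y_j|\big|.
\]
On this layer $\tilde\bpsi=\tilde\by$, so these edges contribute at least this amount minus $\Delta$ to $F(\bpsi)$. In the second layer, $H$ is replaced by $d\,\mathbb I_n$, and the corresponding edges contribute at least $-(b+dW)\|y\|_1$. The $M$-edges contribute at least $-2R\|y\|_1$. Adding and averaging, we get
\begin{equation}
W\langle\mathcal D\rangle\le2RY+2\delta.\label{eq:D}
\end{equation}

\textit{The signs of $y$ nearly solve the equations.} Let $\sgn y$ be the vector of signs, here with $\sgn0=0$. For each row $m$ of $B$, put
\[
\rho_m=\min\{|y_i|:B_{mi}\ne0\},\qquad\chi_m=\rho_m\,(B\sgn y)_m,\qquad\psi=B^T\chi.
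\]
The function $\chi_m$ is piecewise linear. It is continuous, because it vanishes whenever one of its variables does. Since $B$ has boundedly many nonzero entries in each row and column, there is a constant $R_1\ge1$ such that $\chi$ is $R_1$-Lipschitz in the Euclidean norm, $|\psi_i|\le R_1|y_i|$, and each variable occurs in at most $R_1$ rows.

For $\bpsi=(\psi,0)$, Eq.~\eqref{eq:small} gives $\langle F(\bpsi)\rangle=\langle B\dot y\cdot\dot\chi\rangle\le R_1\delta$. Let $\bar s_i$ be the mean of $s_e$ over the $b$-edges of site $i$ in the first layer, oriented from $\tau=1$ to $\tau=-1$. The $b$-edges contribute $b\sum_i\bar s_i\psi_i$ to $F(\bpsi)$, and
\[
b\sum_i|\bar s_i-\sgn y_i|\,|\psi_i|\le R_1b\sum_i\big(|y_i|-\bar s_iy_i\big)\le R_1\Delta.
\]
The other edges contribute at most $DR_1\|y\|_1$ in modulus. Therefore
\begin{equation}
b\langle\mathcal U\rangle\le R_1(DY+2\delta),\qquad\mathcal U(y)=\psi\cdot\sgn y=\sum_m\rho_m(B\sgn y)_m^2.\label{eq:U}
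\end{equation}

\textit{A frustrated formula does not allow both.} We claim that there is a constant $0<\gamma_2\le1$, independent of $W$ and $b$, such that
\begin{equation}
\mathcal U(y)+\mathcal D(y)\ge\gamma_2\|y\|_1\qquad\text{for all }y\in\mathbb R^n.\label{eq:frust}
\end{equation}
For $\xi>0$, let $P_\xi=\{i:|y_i|>\xi\}$. Then $\|y\|_1=\int|P_\xi|\,d\xi$, and $\mathcal D(y)$ is the integral of the number of expander edges leaving $P_\xi$. Moreover, $\mathcal U(y)$ is at least the integral of the number of equations that involve only variables in $P_\xi$ and fail for $\sgn y$.

Replace the zeros of $\sgn y$ by ones. At least $\gamma n$ equations fail for the resulting vector. If $n-|P_\xi|\le\gamma n/(2R_1)$, then at least $\gamma n/2\ge\gamma|P_\xi|/2$ of them involve only variables in $P_\xi$. Otherwise, at least $\gamma_1\gamma|P_\xi|/(2R_1)$ edges leave $P_\xi$. Integration over $\xi$ proves Eq.~\eqref{eq:frust}.

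Combining Eqs.~\eqref{eq:D}--\eqref{eq:frust}, we obtain
\[
\gamma_2Y\le\Big(\frac{2R}W+\frac{R_1D}b\Big)Y+2\delta\Big(\frac1W+\frac{R_1}b\Big).
\]
First fix $W\ge8R/\gamma_2$, which determines $D$. Then fix an even $b\ge4R_1D/\gamma_2$, which also ensures $b>2D$. The inequality becomes $\gamma_2Y/2\le4\delta$. By Eq.~\eqref{eq:Y}, $\delta\ge\delta_0=\gamma_2/(32r)$, as required.

The numbers $r$, $\bar\mu$, and $\delta_0$ do not depend on the formula. For $\ell\in I=(\bar\mu-\delta_0^2,\bar\mu)$, Result~1 shows that synchrony is unstable if the formula is satisfiable and stable if it is frustrated. Together with (i), this proves Result~4.

\end{document}
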